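# A Necessary and Sufficient Condition for the Projection Method on Monotone Variational Inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the continuous monotone mappings $F:R^n\to R^n$ for which the basic projection method, with one fixed stepsize, drives the residual to zero on every solvable problem $\mathrm{VI}(X,F+q)$. They are exactly the Lipschitz mappings whose Jacobians have their numerical ranges in a common disc with diameter $[0,\Lambda]$. For the least such $\Lambda$, every stepsize up to $c/\Lambda$ works and no stepsize above $6/\Lambda$ does, where $c>0$ is an absolute constant. The condition is strictly weaker than cocoercivity. For stepsizes up to $c/\Lambda$, the iterates approach the solution set whenever it is nonempty and bounded, and the best residual is then $O(k^{-1/2})$. For each strongly monotone $F$ in the class, we determine the order of the best linear rate valid on all feasible sets. For affine $F$, every stepsize below $2/\Lambda$ gives convergence to a solution whenever one exists.

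**Key Words.** Monotone variational inequalities, projection methods, cocoercivity, numerical range, global convergence.

## 1. Introduction

Let $X\subseteq R^n$ be nonempty, closed, and convex, and let $F:R^n\to R^n$ be continuous and monotone. Problem $\mathrm{VI}(X,F)$ asks for $x^*\in X$ such that
$$\langle F(x^*),x-x^*\rangle\ge0,\qquad\text{for all }x\in X.$$
Its solutions are the zeros of the residual $r(x)=x-P_X[x-\beta F(x)]$, where $P_X$ is the Euclidean projection and $\beta>0$. The simplest algorithm for it is the projection method
$$x^{k+1}=P_X[x^k-\beta F(x^k)],\qquad x^0\in X.\tag{1}$$

The classical analysis of (1) assumes strong monotonicity and Lipschitz continuity (Ref. 1). Gabay (Ref. 2), Tseng (Ref. 3), and Marcotte and Wu (Ref. 4) weakened this to cocoercivity,
$$\|F(x)-F(y)\|^2\le\ell\,\langle F(x)-F(y),x-y\rangle.\tag{2}$$
Monotonicity alone is not enough, as a planar rotation shows. Many methods were designed to avoid this limitation, from the extragradient method (Ref. 5) to recent adaptive schemes (Ref. 6). It is also the starting point of Zhao (Ref. 7), whose extended projection methods dispense with (2) at the price of solving an equation $x+\beta F(x)=y$ in every iteration.

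This raises the question of exactly when such modifications are needed. Condition (2) is not the answer. Primal-dual gradient iterations can converge without it for structured saddle problems with bilinear coupling; see, for example, Refs. 8–9. To our knowledge, no necessary and sufficient condition has been given.

In this paper, we show that the answer is the inequality
$$|z^*\nabla F(x)z|^2\le\Lambda\,\|z\|^2\,\mathrm{Re}\,\big(z^*\nabla F(x)z\big),\qquad\text{for all }z\in C^n\text{ and almost all }x,\tag{3}$$
where $\nabla F$ is the Jacobian and $z^*$ is the conjugate transpose. The least admissible $\Lambda$ determines, up to absolute factors, the largest stepsize that works for all feasible sets and all constant shifts of $F$. This holds for each individual mapping and in every dimension. For strongly monotone mappings with modulus $\mu$, the condition number governing (1) is $\Lambda/\mu$, which can be much smaller than $\ell/\mu$.

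The numerical range is an established tool for unconstrained linear iterations (Refs. 10–11). The difficulty here is the nonlinearity. Under (3), the iteration map need not be nonexpansive for any stepsize, and the directions in which $F$ dissipates may vary with $x$. We therefore compare the trajectory with its own time shifts at many scales. Summing monotonicity inequalities over time shifts is the multiplier idea of Zames and Falb (Ref. 12), which was applied to optimization algorithms in Ref. 13. We combine it with a Littlewood–Paley type decomposition and a new inequality for finite sets of points.

Section 2 proves sufficiency and necessity, and then treats affine mappings and examples. Section 3 lists what remains open.

## 2. Convergence of the Projection Method

We write $a\lesssim b$ if $a\le Cb$ for an absolute constant $C$. In particular, $C$ does not depend on $n$.

**Definition 2.1.** For a locally Lipschitz mapping $F:R^n\to R^n$, let $\Lambda(F)$ be the least $\Lambda\ge0$ satisfying (3). Set $\Lambda(F)=\infty$ if there is no such number or if $F$ is not locally Lipschitz.

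For unit vectors $z$, condition (3) says that $z^*\nabla F(x)z$ lies in the closed disc with diameter $[0,\Lambda]$. Hence it is preserved when Jacobians are averaged. The norm of a matrix is at most twice its numerical radius, so $\Lambda(F)\le\Lambda$ implies that $F$ is monotone and $2\Lambda$-Lipschitz.

The first lemma turns (3) into a statement about arbitrary finite sets.

**Lemma 2.1.** Let $\Lambda(F)\le\Lambda$, where $0<\Lambda<\infty$. Let $y_i$ be finitely many points and let $g$ be a probability vector. Let $\alpha,\alpha'$ be real vectors with zero sums such that $|\alpha_i|,|\alpha_i'|\le g_i$. Set
$$u=\sum_i\alpha_iy_i,\qquad v=\sum_i\alpha_i'y_i,\qquad \delta=\tfrac12\sum_{i,j}g_ig_j\langle F(y_i)-F(y_j),y_i-y_j\rangle.$$
Then,
$$\Big|\Big\langle\sum_i\alpha_iF(y_i),v\Big\rangle\Big|\le40\sqrt{\Lambda\delta}\,(\|u\|+\|v\|).$$

**Proof.** Mollification preserves (3), so we may assume that $F$ is smooth. Put $\varphi=\sum_i\alpha_iF(y_i)$. Since $\alpha$ has zero sum,
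$$\langle\varphi,u\rangle=-\tfrac12\sum_{i,j}\alpha_i\alpha_j\langle F(y_i)-F(y_j),y_i-y_j\rangle\le\delta.$$

For $|s|,|t|\le1/2$, the vector $\lambda=g+s\alpha+t\alpha'$ is a probability vector with $\lambda\le2g$. Let
$$y(s,t)=\sum_i\lambda_iy_i,\qquad f(s,t)=\sum_i\lambda_iF(y_i).$$
For any $p\in R^n$, average the inequalities $\langle F(p)-F(y_i),p-y_i\rangle\ge0$ with weights $\lambda_i$. As in the transportation formula of Ref. 14, this gives
$$\langle F(p)-f(s,t),p-y(s,t)\rangle\ge-\tfrac12\sum_{i,j}\lambda_i\lambda_j\langle F(y_i)-F(y_j),y_i-y_j\rangle\ge-4\delta.\tag{4}$$
Choose $p=y(s,t)-[F(y(s,t))-f(s,t)]/(4\Lambda)$. Lipschitz continuity then yields
$$\|F(y(s,t))-f(s,t)\|^2\le32\Lambda\delta.\tag{5}$$

Let $M$ be the average of $\nabla F(y(s,t))$ over $|s|,|t|\le1/4$. Then $Mu$ is the average over $t$ of
$$2[F(y(1/4,t))-F(y(-1/4,t))].$$
By (5),
$$\|Mu-\varphi\|\le4\sqrt{32\Lambda\delta}.\tag{6}$$
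Next, apply (4) with $s=\pm1/2$ and $p=y(\pm1/4,t)$. We obtain
$$\pm\langle F(y(\pm1/4,t))-f(\pm1/2,t),u\rangle\le16\delta.$$
Adding these two inequalities and averaging over $t$ gives
$$\langle Mu,u\rangle\le2(32\delta+\langle\varphi,u\rangle)\le66\delta.$$
In the same way, $\langle Mv,v\rangle\le66\delta$.

The matrix $M$ satisfies (3). Taking $z=u+iv$, we get
$$|\langle Mu,v\rangle-\langle Mv,u\rangle|\le\sqrt{132\Lambda\delta}\,(\|u\|+\|v\|).$$
The symmetric part of $M$ lies between $0$ and $\Lambda I$, so the Cauchy–Schwarz inequality gives
$$|\langle Mu,v\rangle+\langle Mv,u\rangle|\le2\sqrt{66\Lambda\delta}\,\|v\|.$$
The last two estimates and (6) prove the lemma. □

To apply this lemma along a trajectory, we use filters. A filter is a finitely supported real sequence $A$ on the integers, acting by $(Ay)_k=\sum_iA(i)y_{k+i}$. Products of filters are convolutions, and $1$ denotes the identity filter.

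From now on, $s$ and $\sigma$ denote powers of two. Define
$$K_s(i)=(s-|i|)_+/s^2,\qquad (p_sy)_k=(2y_k-y_{k-s}-y_{k+s})/4,\qquad\kappa_s=K_s^2.$$
These filters are symmetric and satisfy
$$K_1=1,\qquad K_{2s}=K_s(1-p_s),\qquad p_{2s}=4p_s(1-p_s).\tag{7}$$
The filter $\kappa_s$ is a probability vector supported in $|i|\le2s-2$. It is unimodal, and $\kappa_s(s)=(s^2-1)/(6s^3)$. Hence,
$$\kappa_s(i)\ge1/(8s),\qquad\text{for }s\ge2,\ |i|\le s.\tag{8}$$

Given a power of two $N\ge128$, set
$$\tau=N^2,\qquad h=N^3,\qquad w_s=\min\{(\tau/s)^{1/2},(\tau/s)^2\}.$$
All sums over $s$ are restricted to $1\le s\le h$. We have
$$\sum_sw_s\lesssim N,\quad\sum_ssw_s\lesssim\tau,\quad\sum_{s\le\tau}s^2w_s\lesssim\tau^2,\quad\sum_{s\ge\tau}w_s\le2,\quad w_s\le64w_{8s}.\tag{9}$$

**Lemma 2.2.** Let $A_s=K_sp_s$ for $s<\tau$, and let $A_s=K_s$ for $s\ge\tau$. There are polynomials $\pi_s$ of degree at most two, with coefficients bounded by an absolute constant, such that the filters $B_s=A_s\pi_s(p_s)$ satisfy
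$$m:=1+\sum_sw_s(1-\kappa_s)=\sum_sw_sA_sB_s.$$

**Proof.** Put $W=1+\sum_{s\ge\tau}w_s\le3$. Telescoping gives
$$m=W\kappa_\tau-\sum_{s\ge\tau}w_s\kappa_s+\sum_{s<\tau}b_s(\kappa_s-\kappa_{2s}),\qquad b_s=W+\sum_{s<\sigma<\tau}w_\sigma\lesssim w_s.$$
By (7),
$$\kappa_s-\kappa_{2s}=2\kappa_sp_s-\kappa_sp_s^2,$$
$$\kappa_sp_s=\tfrac14\kappa_{2s}p_{2s}+\kappa_sp_s^2(3-3p_s+p_s^2).$$
Substitute the first identity, and apply the second repeatedly until scale $\tau$ is reached. The coefficient accumulated in this way at a scale $\sigma\le\tau$ is
$$2\sum_{s\le\sigma,\ s<\tau}b_s(s/\sigma)^2\lesssim w_\sigma.$$
Each remaining term of scale $\sigma<\tau$ is $\kappa_\sigma p_\sigma^2=A_\sigma^2$ times a polynomial in $p_\sigma$ of degree at most two. Each term of scale $\sigma\ge\tau$ is $\kappa_\sigma=A_\sigma^2$ times a polynomial in $p_\sigma$ of degree at most one. □

Let $x^*$ solve $\mathrm{VI}(X,F)$, and let $\{x^k\}$ be generated by (1). Set $x^k=x^*$ for $k<0$, and write
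$$e_k=x^k-x^*,\qquad f_k=F(x^k)-F(x^*),\qquad d_k=e_{k+1}-e_k,\qquad\varepsilon=\beta\Lambda.$$
Thus, $d_k=-r(x^k)$ for $k\ge0$, and $d_{-1}=e_0$. We also write
$$U_k=\|e_k\|^2+\tau^2\|d_k\|^2,\qquad E=\max_{k\le2h}\|e_k\|.$$
Unless indicated otherwise, sums over $k$ run over all integers. The following energy inequality is the main step.

**Lemma 2.3.** There is an absolute constant $c_0\in(0,1]$ with the following property. Suppose that $\Lambda(F)\le\Lambda$, $0<\varepsilon\le c_0$, and $\{x^k\}$ is bounded. Let $\rho_k>0$ satisfy $\sum_{k\ge0}\rho_k<\infty$ and $\rho_j\le2\rho_k$ for $|j-k|\le8h$. Set
$$\eta_k=\max_{|j-k|\le8h}|\rho_j-\rho_{j-1}|,\qquad\eta_k^+=\max_{|j-k|\le8h}(\rho_j-\rho_{j-1})_+.$$
Then,
$$\begin{aligned}&\sum_k\rho_k\big(\|d_k\|^2+N\|d_{k+1}-d_k\|^2+\beta\langle f_k,e_k\rangle\big)+\sum_k(\rho_{k-1}-\rho_k)_+\|e_k\|^2\\&\qquad\lesssim\sum_k(\eta_k^++\varepsilon\eta_k)U_k+\varepsilon\tau^{-2}\sum_k\rho_k\|e_k\|^2+N\rho_0E^2.\end{aligned}\tag{10}$$

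**Proof.** *Step 1. Comparison with time shifts.* For indices $j,k\ne-1$, let $\Delta y=y_j-y_k$. Firm nonexpansiveness of $P_X$ gives $\langle\Delta d+\beta\Delta f,\Delta e+\Delta d\rangle\le0$. Equivalently,
$$\|\Delta e+\Delta d\|^2-\|\Delta e\|^2+\|\Delta d\|^2+2\beta\langle\Delta f,\Delta e\rangle+2\beta\langle\Delta f,\Delta d\rangle\le0.\tag{11}$$
The choice $j=-2$ compares $x^k$ with $x^*$. If one index is $-1$ and the other is less than $2h$, the left side of (11) is $\lesssim E^2$.

For sequences $y,y'$, define
$$[y,y']_k=\langle y_k,y_k'\rangle+\tfrac12\sum_sw_s\sum_i\kappa_s(i)\langle y_{k+i}-y_k,y'_{k+i}-y'_k\rangle.$$
Set
$$\mathcal D=\sum_k\rho_k[d,d]_k,\quad\mathcal A=\sum_k\rho_k[f,e]_k,\quad\mathcal W=\sum_k\rho_k[f,d]_k,\quad\mathcal E=\tau^{-2}\sum_k\rho_k\|e_k\|^2.$$
By monotonicity, every term occurring in $\mathcal A$ is nonnegative. Sum (11) with the weights used in these definitions. By (9), the pairs containing the index $-1$ have total weight $\lesssim N\rho_0$. Summation by parts gives
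$$\sum_k(\rho_{k-1}-\rho_k)[e,e]_k+\mathcal D+2\beta\mathcal A+2\beta\mathcal W\lesssim N\rho_0E^2.\tag{12}$$

Clearly, $[e,e]_k\ge\|e_k\|^2$. To bound $[e,e]_k$ from above, use, for $|i|\le 2s$,
$$\|e_{k+i}-e_k\|^2\le\begin{cases}2s\sum_{|j|\le2s}\|d_{k+j}\|^2,&s\le\tau,\\2\|e_{k+i}\|^2+2\|e_k\|^2,&s>\tau.\end{cases}$$
Together with (9), this shows that
$$\sum_k(\rho_k-\rho_{k-1})_+[e,e]_k\lesssim\sum_k\eta_k^+U_k.\tag{13}$$
It remains to estimate $\mathcal W$.

*Step 2. Separation of scales.* Let
$$\mathcal W'=\sum_k\rho_k\sum_sw_sT_{s,k},\qquad T_{s,k}=\langle(A_sf)_k,(B_sd)_k\rangle.$$
Each of $\mathcal W$ and $\mathcal W'$ has the form
$$\sum_k\rho_k\sum_{|i|,|j|\le4h}\Gamma(i,j)\langle f_{k+i},d_{k+j}\rangle.$$
In both cases, Lemma 2.2 and (9) give
$$\sum_i\Gamma(i,i+l)=m(l),\qquad\sum_{i,j}|i|\,|\Gamma(i,j)|\lesssim\tau.$$
Replacing $\rho_k$ by $\rho_{k+i}$ therefore turns both expressions into $\sum_k\rho_k\langle f_k,(md)_k\rangle$. The error of this replacement is controlled by
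$$|\rho_k-\rho_{k+i}|\le|i|\min\{\eta_{k+i},\eta_{k+j}\},\qquad\|f_{k+i}\|\,\|d_{k+j}\|\le(\Lambda/\tau)(U_{k+i}+U_{k+j}).$$
Consequently,
$$|\mathcal W-\mathcal W'|\lesssim\Lambda\sum_k\eta_kU_k.\tag{14}$$

*Step 3. Estimate at one scale.* Let $I=\{k-4s,\dots,k+4s\}$. Taking averages over $i,j\in I$, define
$$a_{s,k}=\operatorname{avg}\langle f_i-f_j,e_i-e_j\rangle,\qquad v_{s,k}=\operatorname{avg}\|d_i-d_j\|^2,$$
$$a^*_{s,k}=\operatorname{avg}\langle f_i,e_i\rangle,\qquad\xi_{s,k}=\operatorname{avg}\|e_i\|^2.$$
The entries of $A_s$ and $B_s$ are $O(1/s)$, and consecutive entries of $B_s$ differ by $O(1/s^2)$. Hence, $s(B_sd)_k$ is a combination of the points $x^i$, $i\in I$, whose coefficients are $O(1/s)$ and have zero sum.

Suppose that $s<\tau$. Then $A_s$ and $B_s$ have zero sums. Apply Lemma 2.1 with $g$ uniform on $I$, after dividing the coefficients by an absolute constant. This gives
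$$s|T_{s,k}|\lesssim\sqrt{\Lambda a_{s,k}}\,\big(\|(A_se)_k\|+s\|(B_sd)_k\|\big).$$
Since $B_s$ has zero sum, $\|(B_sd)_k\|\lesssim\sqrt{v_{s,k}}$. The identity
$$(p_se)_k=\tfrac14\sum_{i=0}^{s-1}(d_{k-s+i}-d_{k+i})$$
shows that $(A_se)_k/s$ is also a combination of the $d_i$, $i\in I$, with coefficients of size $O(1/s)$ and zero sum. Therefore,
$$|T_{s,k}|\lesssim\sqrt{\Lambda a_{s,k}v_{s,k}},\qquad s<\tau.\tag{15}$$

Suppose next that $\tau\le s\le h/8$. Let $g$ place mass $1/2$ uniformly on the points indexed by $I$ and mass $1/2$ on $x^*$. Give $x^*$ the coefficient $-1$, so that the coefficients of $A_s$ acquire zero sum. Since $\|(A_se)_k\|+s\|(B_sd)_k\|\lesssim\sqrt{\xi_{s,k}}$, Lemma 2.1 yields
$$|T_{s,k}|\lesssim\tau^{-1}\sqrt{\Lambda(a_{s,k}+a^*_{s,k})\xi_{s,k}},\qquad\tau\le s\le h/8.\tag{16}$$

For the last three scales, Lipschitz continuity suffices:
$$w_s|T_{s,k}|\lesssim(w_s/s)\Lambda\xi_{s,k}\lesssim\tau^{-2}\Lambda\xi_{s,k},\qquad h/8<s\le h.\tag{17}$$

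*Step 4. Summation.* Two indices in $I$ differ by at most $8s$. By (8) and the assumption on $\rho$,
$$\sum_k\rho_ka_{s,k}\lesssim\sum_k\rho_k\sum_i\kappa_{8s}(i)\langle f_{k+i}-f_k,e_{k+i}-e_k\rangle.$$
The corresponding estimate holds for $v_{s,k}$. Using (9), we obtain
$$\sum_{s\le h/8}w_s\sum_k\rho_ka_{s,k}\lesssim\mathcal A,\qquad\sum_{s\le h/8}w_s\sum_k\rho_kv_{s,k}\lesssim\mathcal D.$$
Moreover, for each $s$,
$$\sum_k\rho_ka^*_{s,k}\lesssim\mathcal A,\qquad\sum_k\rho_k\xi_{s,k}\lesssim\tau^2\mathcal E.$$
Thus, (15)–(17) and the Cauchy–Schwarz inequality give
$$|\mathcal W'|\lesssim\sqrt{\Lambda\mathcal A(\mathcal D+\mathcal E)}+\Lambda\mathcal E.$$
By (14) and Young's inequality, there is an absolute constant $C$ such that
$$2\beta|\mathcal W|\le\beta\mathcal A+C\varepsilon\Big(\mathcal D+\mathcal E+\sum_k\eta_kU_k\Big).$$
Choose $c_0\le1/(2C)$, and insert this bound and (13) into (12). Finally, $[f,e]_k\ge\langle f_k,e_k\rangle$, and the term $s=2$ of $[d,d]_k$ shows that
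$$\|d_k\|^2+N\|d_{k+1}-d_k\|^2\lesssim[d,d]_k.$$
This proves (10). □

We can now prove that (3) is sufficient.

**Theorem 2.1.** There are absolute constants $c,C>0$ with the following property. Let $F:R^n\to R^n$ satisfy $\Lambda(F)\le\Lambda$, where $0<\Lambda<\infty$. Let $x^*$ solve $\mathrm{VI}(X,F)$, and let $\{x^k\}$ be generated by (1) with $0<\beta\le c/\Lambda$.

(i) We have $r(x^k)\to0$. Moreover, for each $\gamma\in(0,1/16]$ there is $c_\gamma>0$, depending only on $\gamma$, such that $\beta\Lambda\le c_\gamma$ implies
$$\sum_{i=0}^k\|r(x^i)\|^2\le Ck^\gamma\|x^0-x^*\|^2,\qquad k\ge1.$$

(ii) If the solution set is bounded, then $R=\sup_k\|x^k-x^*\|$ is finite, the distance from $x^k$ to the solution set tends to zero, and
$$\sum_{i=k}^{2k}\|r(x^i)\|^2\le CR^2,\qquad k\ge1.$$

(iii) If $F$ is strongly monotone with modulus $\mu>0$, then
$$\|x^k-x^*\|^2\le C(\beta\mu)^{-3}\exp(-c\beta\mu k)\,\|x^0-x^*\|^2.$$

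**Proof.** Intersecting $X$ with a sufficiently large ball centered at $x^*$ preserves the solution $x^*$ and any prescribed finite number of iterates. Hence, when proving a bound on finitely many iterates with constants independent of $X$, we may assume that $\{x^k\}$ is bounded.

For integers $\tau^2\le t\le t'$, take
$$u_k=\min\{1,(k_++100h)/t\},\qquad\rho_k=u_k^4\exp(-k_+/t').$$
These weights are admissible in Lemma 2.3, because $1.08^4\exp(1/16)<2$. They satisfy
$$N\rho_0\lesssim N^{-3},\qquad\eta_k^+\lesssim\frac{u_k^3}{t}\mathbf 1_{\{k\le t\}},\qquad\eta_k\lesssim\frac{u_k^3}{t}\mathbf 1_{\{k\le t\}}+\frac{\rho_k}{t'}.$$
Also, $\rho_{k-1}-\rho_k\ge\rho_k/t'$ for $k>t$. For small $\varepsilon$, the term $\varepsilon(\tau^2/t')\sum_k\rho_k\|d_k\|^2$ can be absorbed into the left side of (10). We obtain
$$\begin{aligned}&\sum_k\rho_k\big(\|d_k\|^2+N\|d_{k+1}-d_k\|^2\big)+\frac1{t'}\sum_{k>t}\rho_k\|e_k\|^2\\&\qquad\lesssim\frac1t\sum_{k\le t}u_k^3U_k+\frac{\varepsilon}{\tau^2}\sum_k\rho_k\|e_k\|^2+\frac{E^2}{N^3}.\end{aligned}\tag{18}$$

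(i) Define
$$Z(t)=\sum_{k\le t}\|d_k\|^2+\frac1t\sum_{k\le t}\|e_k\|^2.$$
Use (18) with $t=\tau^2=N^4$ and $t'=Qt$, where $Q\ge16$ is a power of $16$. By the Cauchy–Schwarz inequality,
$$E^2\le(2h+1)\sum_{k<2h}\|d_k\|^2.\tag{19}$$
Thus, the first and third terms on the right of (18) are $\lesssim Z(t)$. So is the part $k\le t$ of the second term. If $\varepsilon Q$ is below a suitable absolute constant, the part $k>t$ is absorbed by the left side. Since $\rho_k\ge\exp(-1)$ for $t\le k\le Qt$, it follows that
$$Z(Qt)+N\sum_{t\le k\le Qt}\|d_{k+1}-d_k\|^2\le C_1Z(t),\tag{20}$$
where $C_1$ is absolute and, in particular, independent of $Q$.

Given $\gamma$, choose $Q$ with $Q^\gamma\ge C_1$. Then choose $c_\gamma$ so that $\varepsilon\le c_\gamma$ ensures the required smallness of $\varepsilon Q$. Let $t_l=128^4Q^l$. Since $\|e_{k+1}\|\le3\|e_k\|$ for $k\ge0$, we have $Z(t_0)\lesssim\|e_0\|^2$. Iterating (20) gives
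$$Z(t_l)+Z(t_{l+1})\lesssim t_l^\gamma\|e_0\|^2.$$
This proves the stated bound on the sum of squared residuals.

For $t=t_l\le k\le Qt$, inequality (20) also gives
$$\begin{aligned}\|d_k\|^2&\le\min_{t\le i\le Qt}\|d_i\|^2+\sum_{t\le i<Qt}\|d_{i+1}-d_i\|\,(\|d_i\|+\|d_{i+1}\|)\\&\lesssim(t^{-1}+N^{-1/2})Z(t)\lesssim t^{\gamma-1/8}\|e_0\|^2.\end{aligned}$$
Hence, $r(x^k)\to0$, provided that $c\le c_{1/16}$.

(ii) Put $\zeta^k=F(x^k)-F(x^{k-1})-d_{k-1}/\beta$ for $k\ge1$. By (i), $\zeta^k\to0$. The projection inequality and monotonicity give
$$\langle F(y),y-x^k\rangle\ge\langle\zeta^k,y-x^k\rangle,\qquad y\in X.$$
Suppose that $\|x^k\|\to\infty$ and $x^k/\|x^k\|\to p$ along a subsequence. Then $p$ is a recession direction of $X$, and $\langle F(y),p\rangle\le0$ for all $y\in X$. Consequently,
$$\langle F(y),y-x^*-\lambda p\rangle\ge0,\qquad y\in X,\ \lambda\ge0.$$
By Minty's lemma, every point $x^*+\lambda p$ is a solution, which is a contradiction. Thus, $R<\infty$. All cluster points are solutions by (i), so the distance to the solution set tends to zero.

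For the residual bound, define
$$Y(t)=\sum_{0\le k\le t}(k/t)^3\|d_k\|^2,$$
and use (18) with $t=t'=QN^4$, where $Q$ is now an arbitrary positive integer. Splitting the sum at $k=h$ and using $h^4\le t^3$, we find
$$\sum_{k\le t}u_k^3\|d_k\|^2\lesssim R^2+Y(t).$$
Therefore, (18) implies
$$\sum_{t<k\le16t}\|d_k\|^2\lesssim QR^2+Y(t)/Q.$$
Taking $Q$ to be a large absolute constant, we get $Y(16t)\le Y(t)/2+C_2R^2$, with $C_2$ absolute. Doubling $N$ multiplies $t$ by $16$, and $Y(128^4Q)\lesssim R^2$. By induction, $Y(t)\lesssim R^2$ along this geometric sequence of values of $t$, and hence for all $t\ge1$. The assertion follows from $\sum_{i=k}^{2k}\|d_i\|^2\le8Y(2k)$.

(iii) Here, $\mu\le\Lambda$ and $\langle f_k,e_k\rangle\ge\mu\|e_k\|^2$. Let $N\ge128$ be the least power of two with $N^4\ge Q\Lambda/\mu$. Then $\varepsilon\tau^{-2}\le\beta\mu/Q$. For a large absolute constant $Q$, the middle term on the right of (10) is absorbed by the left side. With this choice, $\tau^2\lesssim\Lambda/\mu$.

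Fix $l\ge0$ and take $\rho_k=\exp(-\theta|k-l|)$, where $\theta=\beta\mu/Q'$. Since $\theta\tau^2\lesssim\varepsilon/Q'$, these weights are admissible for a large absolute constant $Q'$. They satisfy $\eta_k^+\le\eta_k\lesssim\theta\rho_k$. After increasing $Q'$ if necessary, the first term on the right of (10) is absorbed as well. Hence,
$$\beta\mu\|e_l\|^2\lesssim N\exp(-\theta l)E^2.$$
By (19) and (i), $E^2\lesssim h^{17/16}\|e_0\|^2\le N^4\|e_0\|^2$. Finally, $N^5\lesssim(\beta\mu)^{-5/4}$ and $\beta\mu\le1$. The assertion follows with $c\le1/Q'$. □

The next theorem is the converse. It assumes no Lipschitz continuity.

**Theorem 2.2.** Let $F:R^n\to R^n$ be continuous and monotone, and let $\beta>0$. Suppose that the residuals of (1), applied to $\mathrm{VI}(X,F+q)$, tend to zero for every $q\in R^n$, every segment or two-dimensional disc $X$, and every $x^0\in X$. Then $F$ is Lipschitz continuous and $\Lambda(F)\le6/\beta$.

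**Proof.** Suppose that $\beta\langle F(x)-F(y),x-y\rangle\ge2\|x-y\|^2$ for some $x\ne y$. With $X=[x,y]$ and $q=-[F(x)+F(y)]/2$, the iteration interchanges $x$ and $y$. This is excluded, so
$$0\le\langle F(x)-F(y),x-y\rangle\le(2/\beta)\|x-y\|^2,\qquad x,y\in R^n.\tag{21}$$

A monotone mapping on $R^n$ is differentiable almost everywhere (Ref. 15). Let $\bar x$ be a point of differentiability, and let $M=\nabla F(\bar x)$. For orthonormal vectors $u,v$, put
$$t=\langle Mu,u\rangle+\langle Mv,v\rangle,\qquad\omega=(\langle Mu,v\rangle-\langle Mv,u\rangle)/2.$$
We claim that
$$\beta\omega^2\le t.\tag{22}$$

Suppose not, and let $M_0$ be the $2\times2$ compression of $M$ to the span of $u,v$. Its symmetric part is positive semidefinite, and $0\le t\le4/\beta$ by (21). Hence,
$$\det M_0\ge\omega^2>t/\beta\ge t^2/4,\qquad\det(I-\beta M_0)=1-\beta t+\beta^2\det M_0>1.$$
Thus, $I-\beta M_0$ has two nonreal eigenvalues of modulus greater than one. In a suitable norm on the plane, it multiplies all lengths by this modulus.

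Take $q=-F(\bar x)$, and let $X$ be a small disc centered at $\bar x$ and parallel to this plane. Since $M_0$ is invertible, $\bar x$ is an isolated solution. The solution set is convex, so $\bar x$ is the only solution. Since $I-\beta M_0$ is invertible, no other point of $X$ is mapped to $\bar x$ if the radius is small enough. Near $\bar x$, the iteration increases the distance to $\bar x$ in the chosen norm. Therefore, no sequence starting at $x^0\ne\bar x$ converges to $\bar x$. By compactness, its residuals do not tend to zero. This contradiction proves (22).

If $n\ge2$, every unit vector $z\in C^n$, after multiplication by a scalar of modulus one, has the form $au+ibv$, with $u,v$ orthonormal and $a,b$ real. Put
$$\nu=\mathrm{Re}(z^*Mz)=a^2\langle Mu,u\rangle+b^2\langle Mv,v\rangle.$$
By (21) and (22),
$$|z^*Mz|^2=\nu^2+4a^2b^2\omega^2\le2\nu/\beta+4a^2b^2t/\beta\le6\nu/\beta.\tag{23}$$
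For $n=1$, the same conclusion follows from (21) alone. Thus, (3) holds with $\Lambda=6/\beta$, and $\|\nabla F\|\le12/\beta$ almost everywhere.

It remains to show that $F$ is Lipschitz. For smooth compactly supported vector fields $G$, integration by parts gives Korn's inequality
$$\int|\nabla G|^2\le2\int|\operatorname{sym}\nabla G|^2$$
in the Frobenius norm. Apply it to cutoffs of mollifications of $F$, whose symmetric gradients are uniformly bounded by (21). It follows that $F\in W^{1,2}_{\mathrm{loc}}$. The weak derivative agrees almost everywhere with the pointwise derivative, which is bounded. Hence, $F$ is Lipschitz. □

Theorems 2.1 and 2.2 give the announced characterization, since $\Lambda(F+q)=\Lambda(F)$.

**Corollary 2.1.** For a continuous monotone mapping $F:R^n\to R^n$, the following statements are equivalent.

(a) There is $\beta>0$ such that the residuals of (1) tend to zero for every solvable problem $\mathrm{VI}(X,F+q)$ and every $x^0\in X$.

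(b) $\Lambda(F)<\infty$.

Every $\beta$ with $\beta\Lambda(F)\le c$ has the property in (a), and no $\beta$ with $\beta\Lambda(F)>6$ has it.

For affine mappings, Parseval's identity replaces Lemmas 2.1–2.3 and gives a stronger conclusion. The argument follows the pattern of the circle criterion in control theory.

**Proposition 2.1.** Let $F(x)=Mx+q$, where $M+M^T$ is positive semidefinite. Then $\Lambda(F)<\infty$ if and only if
$$\langle Mu,v\rangle=0,\qquad\text{for all }u,v\in\ker(M+M^T).\tag{24}$$
If $\Lambda(F)\le\Lambda$, $0<\beta\Lambda<2$, and $x^*$ solves $\mathrm{VI}(X,F)$, then (1) converges to a solution, and
$$\|x^k-x^*\|^2+\sum_{i=0}^{k-1}\|r(x^i)\|^2\le\frac{2+\beta\Lambda}{2-\beta\Lambda}\,\|x^0-x^*\|^2.\tag{25}$$

**Proof.** If (3) holds and $u,v$ lie in the kernel, the choice $z=u+iv$ gives (24). Conversely, assume (24), and let $z_1$ be the component of $z$ orthogonal to the complexified kernel. Then $|z^*Mz|\le2\|M\|\|z_1\|\|z\|$, while $\mathrm{Re}(z^*Mz)$ is at least a fixed positive multiple of $\|z_1\|^2$. This gives (3).

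Put $\theta=\beta\Lambda/2$ and $B=I-2M/\Lambda$. By (3), $|z^*Bz|\le\|z\|^2$ for all $z$. Parseval's identity, applied to $e_0,\dots,e_k$ extended by zeros, therefore gives
$$\sum_{i=0}^{k-1}\langle Be_i,e_{i+1}\rangle\le S:=\sum_{i=0}^k\|e_i\|^2.$$
Firm nonexpansiveness of $P_X$ yields
$$\|e_{i+1}\|^2\le(1-\theta)\langle e_i,e_{i+1}\rangle+\theta\langle Be_i,e_{i+1}\rangle.$$
Summing over $0\le i<k$, we obtain
$$S-\|e_0\|^2\le S-\frac{1-\theta}2\Big(\|e_0\|^2+\|e_k\|^2+\sum_{i=0}^{k-1}\|d_i\|^2\Big),$$
which is (25). Hence, the iterates are bounded and have a cluster point $\bar x$ that solves the problem. Apply (25) with $x^*=\bar x$, starting from iterates arbitrarily close to $\bar x$. This shows that $x^k\to\bar x$. □

The constant $2$ cannot be increased, as $F(x)=x$ shows. For comparison with (24), cocoercivity requires $Mu=0$ for all $u\in\ker(M+M^T)$.

**Remark 2.1.** Condition (2) implies $\Lambda(F)\le\ell$. The following $L$-Lipschitz monotone mappings need not be cocoercive, but they satisfy $\Lambda(F)\le L+4L^2/\mu$.

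(a) Let $F=(\nabla_1\phi,-\nabla_2\phi)$, where $\phi$ is $\mu$-strongly convex in its first argument and merely concave in its second. For a unit vector $z=(z_1,z_2)$, the real part of $z^*\nabla Fz$ lies between $\mu\|z_1\|^2$ and $L$. Its imaginary part has modulus at most $2L\|z_1\|$, and the bound follows. Thus, Theorem 2.1 covers simultaneous gradient descent-ascent with a single stepsize, nonlinear coupling, and arbitrary joint convex constraints.

(b) Let $n\ge2$, and suppose that the two smallest eigenvalues of $\operatorname{sym}\nabla F(x)$ have sum at least $\mu>0$ almost everywhere. In the notation of (22), $\omega^2\le L^2\le L^2t/\mu$. The computation in (23) gives the bound. Here, strong monotonicity may fail at every point, in a direction that depends on the point.

**Remark 2.2.** The exponent in Theorem 2.1(iii) has the optimal order for each individual mapping. Let $\mu$ be the largest modulus of strong monotonicity of $F$, and suppose that $12\mu<\Lambda(F)<\infty$. There are a point of differentiability $\bar x$ and a unit vector $u$ such that $\langle\nabla F(\bar x)u,u\rangle<2\mu$. Take $q=-F(\bar x)$, and let $X$ be a short segment centered at $\bar x$ in direction $u$. For every $\beta$ as in Corollary 2.1(a) and every $x^0\ne\bar x$, the ratio of successive errors tends to
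$$1-\beta\langle\nabla F(\bar x)u,u\rangle\ge1-12\mu/\Lambda(F).$$

To see the gain over the contraction argument, take
$$F(x)=Mx,\qquad M=\begin{pmatrix}1&1\\-1&\mu\end{pmatrix},\qquad0<\mu\le1.$$
Then $\Lambda(F)\le5$, whereas (2) requires $\ell\ge1/\mu$. The inequality $\|I-\beta M\|<1$ forces $\beta<2\mu$ and $\|I-\beta M\|\ge1-2\mu^2$. Theorem 2.1 allows a stepsize independent of $\mu$, and it reduces the asymptotic number of iterations per digit of accuracy from order $\mu^{-2}$ to order $\mu^{-1}$.

**Remark 2.3.** The symmetric projection method discussed in Ref. 7 uses the step $H^{-1}F(x^k)$ and projects in the norm of a fixed symmetric positive definite matrix $H$. In the variable $y=H^{1/2}x$, it is method (1) with $\beta=1$ for
$$\hat F(y)=H^{-1/2}F(H^{-1/2}y).$$
This substitution only replaces $\|z\|^2$ by $z^*Hz$ in (3). Hence, $\Lambda(\hat F)$ is finite exactly when $\Lambda(F)$ is, and no choice of $H$ enlarges the class in Corollary 2.1.

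## 3. Conclusions

For a continuous monotone mapping on $R^n$, the number $\Lambda(F)$ decides whether the projection method with a fixed stepsize drives the residual to zero on all solvable problems $\mathrm{VI}(X,F+q)$. It also determines the order of the admissible stepsizes and, under strong monotonicity, of the linear rate. For such a guarantee, modifications like the extragradient step or the implicit step of Ref. 7 are needed precisely when $\Lambda(F)=\infty$.

Three questions remain open. First, for nonlinear problems with several solutions, we have not proved convergence to a single point, nor boundedness of the iterates when the solution set is unbounded. Second, the constant $c$ supplied by the proof is very small, and its best value is unknown. Third, estimate (5) uses values of $F$ outside $X$, so our argument does not cover mappings that satisfy (3) only on the feasible set.
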